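\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lnn}{\ell^2(\mathbb{N})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[A short proof for infinite dimensional generative sensing]
{A short proof of the recovery theorem for infinite dimensional generative sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Signals near the range of a ReLU network can be recovered from a few randomly chosen coefficients in an orthonormal basis. Angella, Pastore and Santacesaria stated a theorem of this kind in $\lnn$, with explicit constants. This work gives a short proof from first principles. It invokes no matrix concentration theorem, and neither Lieb's theorem nor the Golden--Thompson inequality: their role is taken by the differential inequality $\varphi''\le-\varphi'$. For admissible sampling distributions we obtain the theorem exactly as stated. For non admissible distributions we show that the stated bound is false, and we prove it, under the same hypotheses, with the coefficient $1$ of its tail term replaced by $\sqrt{1+m_0/m}$. Here $m$ is the number of measurements and $m_0$ is the number that the theorem requires. A correction of order $1/m$ cannot be avoided.
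\end{abstract}

\maketitle

\section{Introduction}

Many problems in imaging and scientific computing ask for a signal to be reconstructed from a small number of linear measurements. In generative compressed sensing \cite{BJPD}, the missing information is supplied by a neural network whose range approximates the signals of interest. When the measurements are random rows of a unitary matrix, the number needed is governed by the size of the network and by the coherence between its range and those rows \cite{Berk22,Berk23}.

Angella, Pastore and Santacesaria \cite[Theorem 2.3]{APS} carried this theory to $\lnn$. Their theorem covers \emph{admissible} sampling distributions, which reach every coordinate relevant to the model. It also covers general distributions, at the price of a tail term. The proof imports a count of the linear pieces of the network, and the matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem. After centering the random matrices and estimating their variance, it arrives at a two sided Generalized Restricted Isometry Property (Gen-RIP).

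Recovery needs only a lower bound on a sum of positive semidefinite matrices, and positivity makes such a bound accessible by calculus. Our contributions are the following:
\begin{itemize}
\item We give a complete proof in under two pages. Its prerequisites are the spectral theorem, Markov's inequality, and the fact that a nonempty polyhedron containing no line has a vertex. The central step is that $\varphi(t)=\tr e^{-B-tX}$ satisfies $\varphi''\le-\varphi'$ when $0\preceq X\preceq I$.
\item We treat all sampling distributions at once, by adding a deterministic share of the unobserved energy to each measurement. In the admissible case this gives the statement of \cite{APS} with all its constants.
\item We show by an example that the non admissible bound of \cite{APS} is false as printed. Our proof gives that bound with a tail coefficient which is at most $\sqrt2$ and tends to $1$ at the optimal rate in $m$. It gives the printed coefficient whenever the tail is at most two thirds of the norm of the vector it is taken from.
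\end{itemize}

\subsection{Related work}

\textit{Generative compressed sensing.}
The outline of our argument is the established one: cover the differences of generated signals by subspaces, take a union bound, and finish with the triangle inequality. This outline, and the observation that a one sided estimate is the relevant one, go back to Bora, Jalal, Price and Dimakis \cite{BJPD}. It was adapted to subsampled unitary matrices in \cite{Berk22,Berk23}, on which \cite{APS} builds. Adcock, Cardenas and Dexter \cite{CS4ML} handle unions of subspaces with the matrix Chernoff bound. Combined with the piece count of \cite{Berk22}, this is the shortest earlier route to the admissible case that we know, and it leaves the analytic work inside the Chernoff bound. Later papers treat general model classes \cite{ACD}, denoising \cite{PSSY}, conditional generators \cite{DD} and, for Gaussian measurements, sigmoid outputs \cite{SPY}.

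\textit{Matrix concentration.}
Following the trace exponential one summand at a time is the method of Ahlswede and Winter \cite{AW}. Each step is normally justified by the Golden--Thompson inequality \cite{AW,Oliveira} or by Lieb's theorem \cite{Tropp}. The inequality in our Lemma~\ref{lem:trace} is a known consequence of the former; our point is that it has a direct proof of a few lines, with no loss in the constant. The bound on the second derivative used there is classical (see \cite{Nesterov}). The same comparison of logarithmic and arithmetic means appears in the exchangeable pairs approach \cite{MJCFT,PMT}, which also avoids both theorems. Bounding one derivative by the previous one and integrating is familiar from generalized self-concordance \cite{Bach}.

\textit{Other ingredients.}
The statement of Lemma~\ref{lem:count} comes from \cite{Berk22}. We prove it by the folklore device of counting regions through their vertices (compare \cite[Section 6.1]{Matousek}). The deterministic term that we add to the measurements resembles the one in regularized Christoffel sampling \cite{HH}.

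\subsection{Structure of the paper}
Section~\ref{sec:setup} recalls the model and states the results. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusions} closes with a summary and an open point.

\section{Setup and Main Results}\label{sec:setup}

We use the setting and notation of \cite{APS}. Throughout, $F$ is a unitary operator on the complex space $\lnn$, with canonical basis $(e_j)_{j\ge1}$, and $p$ is a probability distribution on $\N$.

\begin{definition}[Generalized generative network]
Let $2\le k=k_0\le\dots\le k_d$, let $W^{(i)}\in\R^{k_i\times k_{i-1}}$, and let $W\colon\C^{k_d}\to\lnn$ be linear. With $\sigma(x)=\max(0,x)$ acting on each entry, the map
\[
G(z)=W\sigma\bigl(W^{(d)}\cdots\sigma(W^{(1)}z)\bigr),\qquad z\in\R^k,
\]
is a $(k,d)$-generalized generative network. We write $R(G)$ for its range and $\T=R(G)-R(G)$.
\end{definition}

The codes and hidden weights are written over $\C$ in \cite{APS}. We take them real because $\max(0,x)$ requires it, as does the piece count in \cite[Section 4.1]{APS}. The remark in Section~\ref{sec:lower} covers a complex version.

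\begin{definition}[Measurements]
Draw $j_1,\dots,j_m$ independently from $p$. The sampled and weighted measurements of $x\in\lnn$ are
\[
(SDFx)_i=\frac{(Fx)_{j_i}}{\sqrt{p_{j_i}}},\qquad i=1,\dots,m.
\]
We denote by $\hat I$ the projection onto the coordinates in $\supp p$, and put $\hat I^\perp=I-\hat I$.
\end{definition}

Given data $b=SDFx_0+\eta$, with $x_0\in\lnn$ and $\eta\in\C^m$, we consider any $\hat x\in R(G)$ and $\hat\varepsilon\ge0$ such that
\begin{equation}\label{eq:estimator}
\|SDF\hat x-b\|\le\inf_{x\in R(G)}\|SDFx-b\|+\hat\varepsilon .
\end{equation}
We write $\Pi_{R(G)}(x_0)$ for a point of $R(G)$ nearest to $x_0$, although any point of $R(G)$ would serve in the proofs.

\subsection{Local Coherence}
By Lemma~\ref{lem:count} below, $\T$ is a finite union of finite dimensional convex cones. Let $\Delta(\T)$ be the union of their real spans. This set does not depend on the choice of cones, since a convex set covered by finitely many subspaces lies in one of them.

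\begin{definition}
The local coherences and the coherence parameter are
\[
\alpha_j=\sup_{h\in\Delta(\T),\ \|h\|=1}|(Fh)_j|,
\qquad
\mu=\mu_\T(F,p)=\sup_{j\in\supp p}\frac{\alpha_j}{\sqrt{p_j}}.
\]
The distribution $p$ is \textbf{admissible} if $\alpha_j=0$ whenever $p_j=0$.
\end{definition}

The definition of $\mu$ enters only through the bound
\begin{equation}\label{eq:coherence}
|(SDFh)_i|\le\mu\|h\|\qquad\text{for all }h\in\Delta(\T)\text{ and all }i.
\end{equation}
Taking complex spans can only increase $\mu$, so the results hold under that convention too.

\subsection{Recovery Guarantees}

\begin{theorem}\label{thm:main}
Let $G$ be a $(k,d)$-generalized generative network with $\mu=\mu_\T(F,p)\ge1$, let $\varepsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m\ge m_0:=16\mu^2\left[2kd\log\left(\frac{2ek_d}{k}\right)+\log\left(\frac{4k}{\varepsilon}\right)\right].
\end{equation}
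With probability at least $1-\varepsilon$, the following holds for all $x_0,\eta,\hat x,\hat\varepsilon$ satisfying \eqref{eq:estimator}. Put
\[
x^\perp=x_0-\Pi_{R(G)}(x_0),\quad
h=\hat x-\Pi_{R(G)}(x_0),\quad
\rho=\sqrt{\frac2m}\Bigl[2\|SDFx^\perp\|+2\|\eta\|+\hat\varepsilon\Bigr].
\]
Then
\begin{equation}\label{eq:general}
\|\hat x-x_0\|\le\|x^\perp\|+\rho+c\,\|\hat I^\perp Fh\|
\end{equation}
with $c=\sqrt{1+m_0/m}$, and also with $c=1$ whenever $\|\hat I^\perp Fh\|\le\frac23\|h\|$. If $p$ is admissible, then
\begin{equation}\label{eq:admissible}
\|\hat x-x_0\|\le\|x^\perp\|+\rho .
\end{equation}
\end{theorem}

The hypotheses and the bound \eqref{eq:admissible} are those of \cite[Theorem 2.3]{APS}. That theorem also asserts \eqref{eq:general} with $c=1$ in all cases. We do not prove this assertion, because it is false.

\begin{proposition}\label{prop:counter}
Let $\varepsilon\in(0,1)$, $m\ge1$ and $0\le c<\varepsilon^{-1/(2m)}$. There are $F$, $p$ and a $(2,1)$-generalized generative network, with $k_1=2$ and $\mu=1$, for which \eqref{eq:general} fails with probability greater than $\varepsilon$.
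\end{proposition}

Thus no number of measurements makes $c=1$ valid in general. A valid coefficient must satisfy $c^2\ge\varepsilon^{-1/m}\ge1+\log(1/\varepsilon)/m$, while Theorem~\ref{thm:main} has $c^2=1+m_0/m$.

\begin{remark}
The gap is in \cite[Section 4.3]{APS}. The Gen-RIP with constant $1/2$ bounds $\frac1m\|SDFh\|^2$ from below by $\|\hat IFh\|^2-\frac12\|h\|^2$, but the lower bound used there is $\frac12\|\hat IFh\|^2$. The two agree only when $\hat I^\perp Fh=0$.
\end{remark}

\subsubsection{The Balancing Property}
The tail term can be absorbed when little of the energy of $\T$ falls outside the support of $p$.

\begin{corollary}\label{cor:balancing}
In Theorem~\ref{thm:main}, suppose also that $\|\hat I^\perp Fv\|\le\theta\|v\|$ for all $v\in\T$, where $\theta\ge0$ and $(1+m_0/m)\theta^2<1$. Then, on the same event,
\[
\|\hat x-x_0\|\le\|x^\perp\|+\frac{\rho}{\sqrt{1-(1+m_0/m)\theta^2}} .
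\]
\end{corollary}

For $\theta\le2/3$ the denominator is at least $1-\theta$, which gives the bound of \cite[Corollary 2.4]{APS}. Some restriction on $\theta$ is needed: the example proving Proposition~\ref{prop:counter} is balanced with $\theta<1$, both in our sense and in that of \cite{APS}, and exact recovery fails there.

\section{Proofs}\label{sec:proofs}

Put $N=(2ek_d/k)^{kd}$, so that $m_0=16\mu^2\log(4kN^2/\varepsilon)$.

\subsection{The range of the generator}

\begin{lemma}\label{lem:count}
$R(G)$ is a union of at most $N$ convex cones of dimension at most $k$. Consequently, $\T$ is a union of at most $N^2$ convex cones, and $\Delta(\T)$ of at most $N^2$ real subspaces, of dimension at most $2k$.
\end{lemma}

\begin{proof}
Call $\{j:y_j>0\}$ the pattern of $y\in\R^n$, and let $E\subseteq\R^n$ be a $k$-dimensional subspace. If the pattern $J$ occurs in $E$, then by scaling the polyhedron
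\[
\{y\in E:\ y_j\ge1\text{ for }j\in J,\quad y_j\le0\text{ for }j\notin J\}
\]
is nonempty. It contains no line, so it has a vertex. A vertex is the unique point of $E$ at which some $k$ coordinates take prescribed values in $\{0,1\}$. Different patterns give disjoint polyhedra, so at most $2^k\binom nk\le(2en/k)^k$ patterns occur in $E$.

Once the patterns of the inputs to the first $i-1$ activations are fixed, the input to the $i$-th is a fixed linear function of $z$. It therefore lies in a fixed $k$-dimensional subspace of $\R^{k_i}$, and has at most $(2ek_d/k)^k$ possible patterns. Hence at most $N$ sequences of $d$ patterns occur. The codes $z$ with a given sequence form a convex cone, on which $G$ is linear. The images of these cones make up $R(G)$, and the pairwise differences of the images make up $\T$.
\end{proof}

\subsection{A one sided isometry estimate}\label{sec:lower}
The next lemma is all the matrix analysis that we need.

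\begin{lemma}\label{lem:trace}
If $B$ and $X$ are real symmetric matrices and $0\preceq X\preceq I$, then
\[
\tr e^{-B-X}\le\tr e^{-B}-(1-e^{-1})\tr(Xe^{-B}).
\]
\end{lemma}

\begin{proof}
Let $A=B+tX$ and $\varphi(t)=\tr e^{-A}$. Recall that
\[
\frac{d}{dt}e^{-A}=-\int_0^1e^{-sA}Xe^{-(1-s)A}\,ds,
\]
as one sees by integrating the $s$-derivative of $e^{-s(A+\delta X)}e^{-(1-s)A}$ over $[0,1]$, dividing by $\delta$ and letting $\delta\to0$. Hence $\varphi'(t)=-\tr(Xe^{-A})$. Differentiate again, and evaluate the trace in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. Convexity of the exponential and $X^2\preceq X$ give
\[
\varphi''(t)=\sum_{i,j}X_{ij}^2\int_0^1e^{-sa_i-(1-s)a_j}\,ds
\le\sum_{i,j}X_{ij}^2\,\frac{e^{-a_i}+e^{-a_j}}2
=\tr(X^2e^{-A})\le-\varphi'(t).
\]
So $e^t\varphi'(t)$ is nonincreasing, and $\varphi'(t)\le e^{-t}\varphi'(0)$ for $t\ge0$. Integrate over $[0,1]$.
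\end{proof}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, let $\tau=m_0/m\in(0,1]$. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:lower}
\|h\|^2\le\frac2m\|SDFh\|^2+(1+\tau)\|\hat I^\perp Fh\|^2\qquad\text{for all }h\in\Delta(\T).
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be one of the subspaces in Lemma~\ref{lem:count}. On $V$, consider the independent quadratic forms $q_1,\dots,q_m$ and their common mean $Q$:
\[
q_i(h)=|(SDFh)_i|^2+\tau\|\hat I^\perp Fh\|^2,
\qquad
Q(h)=\|\hat IFh\|^2+\tau\|\hat I^\perp Fh\|^2 .
\]
Since $\|h\|^2=\|\hat IFh\|^2+\|\hat I^\perp Fh\|^2$, inequality \eqref{eq:lower} on $V$ says exactly that $\sum_iq_i\ge\frac m2Q$. Also $Q(h)\ge\tau\|h\|^2$, so \eqref{eq:coherence} and $\tau\le1\le\mu$ give
\[
0\le q_i(h)\le2\mu^2\|h\|^2\le KQ(h),\qquad K:=2\mu^2/\tau .
\]

Let $X_i$ be the matrix of $q_i/K$ in a fixed $Q$-orthonormal basis of $V$, and let $A_n=X_1+\dots+X_n$, with $A_0=0$. Then $0\preceq X_i\preceq I$ and $\E X_i=I/K$. By Lemma~\ref{lem:trace}, independence, and $1-e^{-1}>5/8$,
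\[
\E\tr e^{-A_n}\le\Bigl(1-\frac5{8K}\Bigr)\E\tr e^{-A_{n-1}},
\qquad\text{so}\qquad
\E\tr e^{-A_m}\le2k\,e^{-5m/(8K)}.
\]
If \eqref{eq:lower} fails on $V$, then $A_m$ has an eigenvalue below $m/(2K)$, and so $\tr e^{-A_m}>e^{-m/(2K)}$. By Markov's inequality, this has probability at most
\[
2k\,e^{-m/(8K)}=2k\,e^{-m_0/(16\mu^2)}=\frac{\varepsilon}{2N^2}.
\]
Summing over the at most $N^2$ subspaces proves the lemma.
\end{proof}

\begin{remark}
The same proof gives two variants, which are not used below.

(a) Suppose that \eqref{eq:coherence} holds with $\|\hat IFh\|$ in place of $\|h\|$, as it does when $p$ is admissible. Working on $V$ modulo the kernel of $\hat IF$, we may take $\tau=0$ and $K=\mu^2$. Then $m\ge m_0/2$ suffices, and \eqref{eq:general} holds with $c=1$.

(b) Suppose that the codes and weights are complex and that $\sigma$ acts separately on real and imaginary parts. Then $G$ is a real $(2k,d)$-network of widths $2k_i$, and Theorem~\ref{thm:main} applies with a threshold of at most $2m_0$. By (a), the admissible bound \eqref{eq:admissible} still holds under \eqref{eq:m}.
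\end{remark}

\subsection{Recovery bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:lower}, and write $\bar x=\Pi_{R(G)}(x_0)$ and $t=\|\hat I^\perp Fh\|$. By \eqref{eq:estimator},
\[
\|SDFh\|\le\|SDF\hat x-b\|+\|SDF\bar x-b\|\le2\|SDFx^\perp+\eta\|+\hat\varepsilon\le\sqrt{m/2}\,\rho .
\]
Since $h\in\T$, we obtain
\begin{equation}\label{eq:key}
\|h\|^2\le\rho^2+(1+\tau)t^2,
\qquad\text{while}\qquad
\|\hat x-x_0\|\le\|x^\perp\|+\|h\|.
\end{equation}
This gives \eqref{eq:general} with $c=\sqrt{1+\tau}$. If $p$ is admissible, then $t=0$, which gives \eqref{eq:admissible}. Finally, if $t\le\frac23\|h\|$, then $(\|h\|-t)^2\le\|h\|^2-2t^2\le\rho^2$, which gives \eqref{eq:general} with $c=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balancing}]
Insert $t\le\theta\|h\|$ in \eqref{eq:key} and solve for $\|h\|$.
\end{proof}

\subsection{The coefficient of the tail term}

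\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Since $c^2\varepsilon^{1/m}<1$, we can choose $s\in(\varepsilon^{1/m},1)$ with $c^2s<1$. Let
\[
F=I,\qquad p=(1-s,\,s,\,0,\,0,\dots),\qquad u=\sqrt{1-s}\,e_1+\sqrt s\,e_3 .
\]
Take $W^{(1)}=I_2$ and $Wy=y_1u$, so that $G(z)=\sigma(z_1)u$. Then $\T=\R u$ and $\alpha=(\sqrt{1-s},0,\sqrt s,0,\dots)$, so $\mu=1$.

With probability $s^m>\varepsilon$, every sampled index equals $2$, and then $SDFu=0$. Let $x_0=u$ and $\eta=0$. On this event $b=0$, so $\hat x=0$ satisfies \eqref{eq:estimator} with $\hat\varepsilon=0$. We have $x^\perp=0$, $\rho=0$ and $h=-u$. Thus \eqref{eq:general} reads $1\le c\sqrt s$, which is false.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The recovery theorem for infinite dimensional generative sensing follows from a count of vertices, one differential inequality and Markov's inequality. The argument needs no upper isometry bound, no centering and no matrix variance. It gives the admissible case of \cite{APS} as stated, even with half the measurements, and it gives the general case with a correction to the tail coefficient that is unavoidable.

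The best coefficient $c$ in \eqref{eq:general} remains to be determined. Our upper bound on $c^2-1$ and our example agree in their order in $m$, but we do not know how much of the dependence on the size of the network is necessary.

\end{document}
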